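# The Log-Determinant Complexity of Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear system with a symmetric matrix $A\succeq I$ can be solved in a number of matrix-vector products governed by $\log\det A$. We show that the same quantity governs nonlinear, nonsymmetric and constrained problems. Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and strongly monotone with modulus one, with $\log\det F'(x)\le D$ everywhere. For the variational inequality defined by $F$ on any closed convex set, we give a deterministic algorithm which reduces a known bound on the distance to the solution by a factor $\epsilon$ in $\mathcal O((1+D)\log(2/\epsilon))$ evaluations of $F$. When $D$ and $\epsilon^{-1}$ exceed absolute constants and $n$ is large, no deterministic algorithm improves on this order.

We also consider arbitrary pointwise bounds $a_1\ge a_2\ge\cdots$ on the singular values of $F'(x)-I$. In high dimension, the deterministic complexity of halving the distance is then $\min_j j(1+a_j)$, up to factors polylogarithmic in $2+a_1$. The lower bound already holds for convex-concave saddle point problems.

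**Keywords:** Monotone variational inequalities, saddle point problems, inscribed ellipsoids, log-determinant, oracle complexity.

**AMS subject classifications:** 65K15, 47H05, 90C33, 90C60.

## 1 Introduction

This paper is concerned with finding the point $x_*$ of a closed convex set $\mathcal X\subseteq\mathbb R^n$ which satisfies

$$\langle F(x_*),x-x_*\rangle\ge0\quad\text{for all }x\in\mathcal X,\tag{1}$$

where $F$ is a continuously differentiable map on $\mathbb R^n$ with $F'(x)+F'(x)^T\succeq2I$. After scaling, problem (1) covers strongly monotone equations, strongly convex programs and strongly convex-concave saddle point problems. We measure the cost of a method by the number of times it evaluates $F$.

Two kinds of bounds are classical. Methods of extragradient type need a number of evaluations proportional to the Lipschitz constant of $F$ [12]. Cutting-plane methods depend on that constant only logarithmically, but pay for the dimension [13].

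For $F(x)=Ax-b$ with $A\succeq I$ and no constraints, a third measure is available. Monteiro, O'Neal and Nemirovski [10] use ellipsoid updates to precondition the conjugate gradient (CG) method, and obtain $\mathcal O(\log\det A+\sqrt n\log\epsilon^{-1})$ iterations. In exact arithmetic, the estimates for outlying eigenvalues in [1] give $\mathcal O(\log\det A+\log\epsilon^{-1})$. Both arguments rely on having one fixed matrix. For a nonlinear map, the directions in which $F'(x)$ is large may change from point to point.

We will show that the determinant nevertheless controls the complexity of (1). Our results are the following.

1. If $\log\det F'(x)\le D$ for all $x\in\mathbb R^n$, then $\mathcal O((1+D)\log(2/\epsilon))$ evaluations reduce a known bound $R$ on the distance to $x_*$ to $\epsilon R$ (Theorem 3.1). The algorithm does not need to know $D$, and it tolerates arbitrary errors of norm $\epsilon R/200$ in the values of $F$. No modulus of continuity of $F'$ is used.

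2. For $D$ above an absolute constant, $\epsilon\le1/100$ and $n$ large, every deterministic algorithm needs $\Omega(D\log\epsilon^{-1})$ evaluations (Theorem 4.5). Thus the two terms which are added for linear systems must be multiplied in general.

3. Suppose instead that the $j$th singular value of $F'(x)-I$ is at most $a_j$ everywhere. In high dimension, the deterministic complexity of halving the distance is $\min_j j(1+a_j)$, up to factors polylogarithmic in $2+a_1$ (Theorem 3.6 and Corollary 4.4). The lower bound holds for saddle point problems.

For example, if $a_j=\kappa j^{-\alpha}$, the complexity in the third result is $\kappa^{\min\{1,1/\alpha\}}$ up to logarithms. Decay of the singular values therefore improves the exponent of the Lipschitz bound exactly when they are summable.

Spectral decay has been studied mainly for minimization. Liu et al. [9] obtain nearly tight bounds for quadratics, and extend their upper bounds to functions with Lipschitz Hessians; see also [2]. Gladin [4] gives a cutting-plane method for convex minimization whose cost depends on the number of gradient directions it discovers. Obozov and Gasnikov [14] use a regularized determinant and an added level coordinate to obtain optimal bounds in terms of $n$ and the usual smoothness parameters. We know of no earlier bound for nonlinear problems (1) in terms of the Jacobian determinant alone. Our algorithm descends from the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [17], and its stopping test is an accuracy certificate in the sense of [13].

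The rest of the paper has four parts. Section 2 develops a dimension-free potential for inscribed ellipsoids. Section 3 states and analyzes the algorithm. Section 4 is devoted to the lower bounds, and Section 5 contains final remarks.

### 1.1 Terminology and Notation

Vector norms are Euclidean, $B(c,r)$ is a closed ball, and $\mathbf 1$ is the vector of ones. The singular values of a matrix $J$ are $s_1(J)\ge s_2(J)\ge\cdots$, and their sum is its nuclear norm. The differential entropy of a random vector $Y$ is $\operatorname{Ent}(Y)$, and $\operatorname{KL}(Y)$ is the relative entropy of its law with respect to the standard Gaussian law. All constants hidden by $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We write $\mathcal F$ for the class of $C^1$ maps $F:\mathbb R^n\to\mathbb R^n$ with $F'(x)+F'(x)^T\succeq2I$. For $F\in\mathcal F$, let

$$D(F):=\sup_x\log\det F'(x),\qquad D_k(F):=\sup_{x,Q}\log\det\big(Q^TF'(x)Q\big),$$

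where $Q$ ranges over matrices with at most $k$ orthonormal columns. A *saddle map* has the form $(\nabla_xL,-\nabla_yL)$ for a convex-concave function $L(x,y)$.

An algorithm is given $\mathcal X$, a point $c\in\mathcal X$ and a number $R\ge\|c-x_*\|$. An *$\epsilon$-solution* is a point of $\mathcal X$ within distance $\epsilon R$ of $x_*$. Computations which do not involve $F$ are exact and are not counted.

## 2 The Regularized Inscribed Ellipsoid

This section introduces the potential which measures our progress. Subsection 2.1 shows that every cut raises it by a constant. Subsection 2.2 bounds it from above by a relative entropy.

### 2.1 The Effect of a Cut

We work with points $z=(x,t)\in\mathbb R^n\times\mathbb R$. For $m\in\mathbb R^{n+1}$ and $S\succ0$, let $\mathcal E(m,S):=m+S^{1/2}B(0,1)$. This ellipsoid lies in the half-space $\{a^Tz\le\beta\}$ if and only if $\beta-a^Tm\ge\sqrt{a^TSa}$. Its *cost* is

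$$\Phi(m,S):=\tfrac12\big(\|m_x\|^2+\operatorname{tr}S_{xx}-n-\log\det S\big),$$

where $m_x$ and $S_{xx}$ are the blocks corresponding to $x$.

Fix a compact convex set $\Omega\subset\mathbb R^n$. An ellipsoid is *admissible* for a polyhedron $P$ if it lies in $P$ and its center lies in $\Omega\times\{0\}$. Let $V(P)$ be the infimum of the costs of the admissible ellipsoids, with $\inf\emptyset=+\infty$. Computing $V(P)$ is a convex program in $(m,S^{1/2})$.

**Lemma 2.1** *Let $P=\{(x,t):\langle g,x-x_0\rangle\le t\}$, and assume that $\Gamma:=\max_{x\in\Omega}\langle g,x_0-x\rangle>0$. Then $V(P)\ge-\log\Gamma$.*

**Proof:** Let $a=(g,-1)$. An admissible ellipsoid has $a^TSa\le\Gamma^2$. The change of variables $(x,t)\mapsto(x,a^Tz)$ preserves volume, so Fischer's inequality gives $\det S\le(a^TSa)\det S_{xx}$. The result follows because $\operatorname{tr}S_{xx}-n-\log\det S_{xx}\ge0$. ∎

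The next lemma adapts the volume reduction argument of [17] to the cost $\Phi$.

**Lemma 2.2** *Assume that $V(P)$ is finite, and let $\mathcal E(m,S)$ be admissible with cost at most $V(P)+1/60$. Let $P'=P\cap\{z:a_0^T(z-m)\le0\}$, where $a_0\ne0$. Then $V(P')\ge V(P)+1/10$.*

**Proof:** Let $\mathcal E(m',S')$ be admissible for $P'$. Write $S=TT^T$ and $S'=T\Lambda^2T^T$ with $\Lambda\succ0$ diagonal, and let $\lambda$ be the smallest diagonal entry of $\Lambda$. Define

$$\bar m=\frac{m+m'}2,\quad d=m-m',\quad G=T\Lambda T^T,\quad S_1=T\Big(\frac{I+\Lambda}2\Big)^2T^T,\quad S_2=G+\frac{dd^T}4.$$

We first check that $\mathcal E(\bar m,S_1)$ and $\mathcal E(\bar m,S_2)$ are admissible for $P$. Consider a half-space $\{a^Tz\le\beta\}$ containing $P$, with slacks $s\ge\|T^Ta\|$ at $m$ and $s'\ge\|\Lambda T^Ta\|$ at $m'$. The triangle inequality gives $(s+s')/2\ge\sqrt{a^TS_1a}$. The Cauchy-Schwarz inequality gives

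$$\Big(\frac{s+s'}2\Big)^2=ss'+\frac{(a^Td)^2}4\ge a^TS_2a.$$

Next, both $S_1$ and $G$ are bounded above by $(S+S')/2$, and $\det G=\sqrt{\det S\det S'}$. Moreover, $\|\bar m_x\|^2+\|d_x\|^2/4=(\|m_x\|^2+\|m'_x\|^2)/2$. Evaluating the costs of the two ellipsoids therefore yields

$$\Phi(m,S)+\Phi(m',S')-2V(P)\ge\max\Big\{\log\frac{(1+\lambda)^2}{4\lambda},\ \log\Big(1+\frac{d^TG^{-1}d}4\Big)\Big\}.$$

The new cut implies that $a_0^Td\ge\|\Lambda T^Ta_0\|$, and hence $d^TG^{-1}d\ge(a_0^Td)^2/(a_0^TGa_0)\ge\lambda$. The first term of the maximum is thus at least $\log(9/8)$ when $\lambda\le1/2$, and the second is at least $\log(9/8)$ when $\lambda\ge1/2$. Finally, $\log(9/8)-1/60>1/10$. ∎

### 2.2 Ellipsoids from Probability Distributions

We use two published facts.

- A nonnegative random variable with a log-concave density has standard deviation at most its mean [7]. Marginals of log-concave densities are log-concave. Consequently, a log-concave density on $P$ with mean $m$ and covariance $S$ satisfies $\mathcal E(m,S)\subseteq P$.
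- In a minimal exponential family with an open parameter set, every interior point of the convex hull of the support is the mean of some member [18, Theorem 3.3].

**Lemma 2.3** *Let $P$ be the epigraph of a maximum $\psi$ of finitely many affine functions on $\mathbb R^n$. Let $Y$ be a random vector with $\mathbb EY\in\Omega$ and $\mathbb E\psi(Y)\le-1$. Then $V(P)\le\operatorname{KL}(Y)+1/2$.*

**Proof:** We may assume that $\operatorname{KL}(Y)$ is finite. For a density $\nu$ on $P$, put

$$\mathcal J(\nu):=\tfrac12\mathbb E_\nu\|x\|^2-\operatorname{Ent}(\nu)+\tfrac n2\log(2\pi)+\tfrac12\log(2\pi e).$$

Gaussian laws maximize entropy for a given covariance. Hence $\Phi(m,S)\le\mathcal J(\nu)$ whenever $\nu$ has mean $m$ and covariance $S$.

Let $\nu_0$ be the law of $(Y,\psi(Y)+\xi)$, where $\xi$ is an independent exponential variable with mean $-\mathbb E\psi(Y)$. Its mean is $m=(\mathbb EY,0)$, and its entropy is at least $\operatorname{Ent}(Y)+1$. Thus $\mathcal J(\nu_0)\le\operatorname{KL}(Y)+1/2$.

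Now consider the densities on $P$ proportional to $\exp(-\|x\|^2/2+\theta^Tz)$. They are defined precisely when the last coordinate of $\theta$ is negative. Since $\psi(\mathbb EY)\le-1$, the point $m$ is interior to $P$, so one of these densities, say $\nu_1$, has mean $m$.

The two means agree, so $\mathcal J(\nu_0)-\mathcal J(\nu_1)$ equals the relative entropy of $\nu_0$ with respect to $\nu_1$, which is nonnegative. As $\nu_1$ is log-concave, its covariance ellipsoid is admissible. The cost of this ellipsoid is at most $\mathcal J(\nu_1)\le\mathcal J(\nu_0)$. ∎

## 3 An Adaptive Inscribed Ellipsoid Algorithm

Subsection 3.1 states the algorithm and its complexity. Subsection 3.2 proves the key estimate, and Subsection 3.3 derives two further upper bounds.

### 3.1 The Algorithm and Its Complexity

The algorithm proceeds in stages. A stage receives a point $c$, a radius $r\ge\|c-x_*\|$ and a budget $k$, and it attempts to halve the radius.

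With $\sigma=r\sqrt{10/k}$, the stage first replaces $F$ by $x\mapsto F(c+\sigma x)/\sigma$ and $\mathcal X$ by $(\mathcal X-c)/\sigma$. This preserves the class $\mathcal F$ and the numbers $D_k(F)$. We describe and analyze the stage in the new variables, in which $c=0$ and $r^2=k/10$.

**Procedure STAGE**

**Start:** Given $k$ and $r^2=k/10$, let $\Omega=\mathcal X\cap B(0,r)$.

1. Obtain the value $g$ of $F$ at $0$. Let $x_0$ minimize $\langle g,\cdot\rangle$ over $\Omega$, and obtain the value $g_0$ of $F$ at $x_0$.
2. **For** $j=0,\ldots,k$ **do**
   - (a) Let $\psi_j(x)=\max_{i\le j}\langle g_i,x-x_i\rangle$, let $P_j$ be its epigraph, and set $\Gamma_j=-\min_\Omega\psi_j$.
   - (b) **If** $\Gamma_j\le r^2/5$, report success and return the minimizer over $\Omega$ of
     $$q(x):=\max_{i\le j}\big\{\langle g_i,x-x_i\rangle+\|x-x_i\|^2\big\}.$$
   - (c) **If** $j<k$, find an admissible ellipsoid for $P_j$ of cost at most $V(P_j)+1/60$. Let $(x_{j+1},0)$ be its center, and obtain the value $g_{j+1}$ of $F$ at $x_{j+1}$.

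   **end (for)**
3. Report failure.

Step 2(c) is well defined. Indeed, $\Gamma_j>0$ there, so admissible ellipsoids exist, and Lemma 2.1 bounds their costs from below.

**Algorithm AIE**

**Start:** Given $c\in\mathcal X$, $R\ge\|c-x_*\|$ and $\epsilon\in(0,1)$.

1. Set $r=R$ and $k=2^{14}$.
2. **While** $r>\epsilon R$ **do**
   - (a) Run a stage with data $(c,r,k)$.
   - (b) **If** it succeeds, let $c$ be the returned point and set $r=r/2$. Otherwise, set $k=2k$.

   **end (while)**
3. Return $c$.

**Theorem 3.1** *Let $F\in\mathcal F$, and suppose that every value of $F$ is supplied with an error of norm at most $\epsilon R/200$. Let $k_*\ge2^{14}$ be a power of two with $D_{3k_*}(F)\le k_*/2000$. Then Algorithm AIE returns an $\epsilon$-solution after $\mathcal O(k_*\log(2/\epsilon))$ evaluations. In particular,*

$$\mathcal O\big((1+D(F))\log(2/\epsilon)\big)$$

*evaluations suffice.*

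We postpone the proof to the end of Subsection 3.2.

### 3.2 Analysis of a Stage

We begin with three consequences of monotonicity.

**Lemma 3.2** *If $J+J^T\succeq2I$, then:*

*(a) $\det J\ge s_1(J)\ge1$;*

*(b) $\operatorname{tr}(I-J^{-1})\le2\log\det J$;*

*(c) $\det(Q^TJQ)\le\det J$ whenever $Q^TQ=I$.*

**Proof:** All singular values of $J$ are at least one. The segment from $I$ to $J$ consists of invertible matrices, so $\det J>0$. This proves (a).

Each eigenvalue $\zeta$ of $J$ has real part at least one. Hence $\operatorname{Re}(1-1/\zeta)\le1-|\zeta|^{-2}\le2\log|\zeta|$, and (b) follows.

For (c), we may assume that $Q^TJQ$ is a leading block $J_{11}$ of $J$. Its Schur complement $\hat J$ satisfies $w^T\hat Jw=v^TJv\ge\|w\|^2$, where $v=(-J_{11}^{-1}J_{12}w,w)$. Thus $\det\hat J\ge1$ by (a). ∎

It follows that $D_k(F)\le D(F)$. Applying (a) on planes also shows that $F$ is Lipschitz continuous with constant $\exp D_2(F)$.

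The next lemma is the only place where the Jacobian enters in an essential way. Its idea is to solve $F(X)=z_0+Z$ with a Gaussian right-hand side. The determinant then controls both the entropy of $X$ and the amount by which $X$ violates the cuts. The algorithm never computes $X$.

**Lemma 3.3** *Let $k\ge3$ and $\Delta:=D_{3k}(F)<\infty$, and let $\Omega$ and $r$ be as in Procedure STAGE. Let $x_0,\ldots,x_k,y\in\Omega$ and $\|g_i-F(x_i)\|\le r/200$, and put $\psi(x)=\max_i\langle g_i,x-x_i\rangle$. Then there is a random vector $Y$ with $\mathbb EY\in\Omega$ such that*

$$\operatorname{KL}(Y)\le\frac k{20}+\Delta,\qquad2\,\mathbb E\psi(Y)\le\psi(y)+16\Delta+8\log(2k)+\frac{13k}{2000}.$$

**Proof:** Let $\mathcal L$ be the span of $y$, the $x_i$ and the $g_i$. Its dimension $d$ is at most $3k$. Let $G:\mathcal L\to\mathcal L$ be the restriction of $F$ followed by orthogonal projection onto $\mathcal L$. This map is Lipschitz and strongly monotone with modulus one, and $\log\det G'\le\Delta$. Its inverse is $C^1$, nonexpansive and strongly monotone.

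*Choice of the mean.* Let $Z$ be a centered Gaussian vector in $\mathcal L$ with covariance $4I$. The map $z\mapsto\mathbb EG^{-1}(z+Z)$ is Lipschitz and strongly monotone, so it has a continuous inverse. The variational inequality for that inverse on the compact convex set $\Omega\cap\mathcal L$ has a solution. Hence there is $z_0\in\mathcal L$ such that $X:=G^{-1}(z_0+Z)$ has mean $\bar x\in\Omega$, and

$$\langle z_0,x-\bar x\rangle\ge0\quad\text{for all }x\in\Omega\cap\mathcal L.\tag{2}$$

Put $\tilde X=X-\bar x$ and $W=Z-\tilde X$. Comparing two independent copies of $Z$, and using the nonexpansiveness of $G^{-1}$ and the strong monotonicity of $G$, we get

$$\mathbb E\|\tilde X\|^2\le4d,\qquad\mathbb E\langle W,\tilde X\rangle\ge0.\tag{3}$$

Stein's integration by parts formula [16] and Lemma 3.2(b) give

$$\mathbb E\langle W,Z\rangle=4\,\mathbb E\operatorname{tr}\big(I-G'(X)^{-1}\big)\le8\Delta.\tag{4}$$

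*Violation of the cuts.* Let $u_i=x_i-\bar x$, and let $\xi_i=\langle u_i,Z\rangle/\|u_i\|$, with $\xi_i=0$ if $u_i=0$. Strong monotonicity says that $\langle G(x_i)-z_0-Z,x_i-X\rangle\ge\|x_i-X\|^2$. Together with (2), this yields

$$\begin{aligned}\langle G(x_i),x_i-X\rangle+\langle z_0,\tilde X\rangle&\ge\langle u_i+W,u_i-\tilde X\rangle\\&=\|u_i\|^2+\langle u_i,2W-Z\rangle-\langle W,\tilde X\rangle\\&\ge-2\|W\|^2-\tfrac12\xi_i^2-\langle W,\tilde X\rangle\\&=-2\langle W,Z\rangle+\langle W,\tilde X\rangle-\tfrac12\xi_i^2.\end{aligned}$$

Since $\mathbb E\exp(\xi_i^2/16)\le\sqrt2$, Jensen's inequality gives $\mathbb E\max_i\xi_i^2\le16\log(2k)$.

Replacing $G(x_i)$ by $g_i$ changes the left side by at most $(r/200)(2r+\|\tilde X\|)$. By (3), $\mathbb E\|\tilde X\|\le2\sqrt{3k}\le11r$. We now take the maximum over $i$ and then expectations. Using $\mathbb E\tilde X=0$, (3) and (4), we obtain

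$$\mathbb E\psi(X)\le16\Delta+8\log(2k)+13k/2000.\tag{5}$$

*Entropy.* Let $Y=(y+X)/2+Z^\perp$, where $Z^\perp$ is an independent standard Gaussian vector in $\mathcal L^\perp$. Then $\mathbb EY\in\Omega$. The function $\psi$ is convex and is constant along $\mathcal L^\perp$, so (5) gives the second inequality of the lemma.

By the change of variables formula,

$$\operatorname{Ent}(X/2)=\operatorname{Ent}(Z/2)-\mathbb E\log\det G'(X)\ge\tfrac d2\log(2\pi e)-\Delta.$$

Also, $\mathbb E\|(y+X)/2\|^2\le r^2+d$ by (3). Hence $\operatorname{KL}(Y)\le r^2/2+\Delta$, as required. ∎

**Proposition 3.4** *Suppose that $k\ge2^{14}$, that $D_{3k}(F)\le k/2000$, and that the evaluation errors have norm at most $r/200$. Then the stage succeeds.*

**Proof:** Suppose that it fails, so that $\Gamma_k>r^2/5=k/50$. Write $\Delta=D_{3k}(F)$. By the choice of $x_0$ and the Lipschitz continuity of $F$,

$$\Gamma_0\le2r\|g_0-g\|\le2r\big(e^\Delta r+r/100\big)\le ke^\Delta.$$

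Each new cut passes through the center of the ellipsoid chosen in step 2(c). Lemmas 2.1 and 2.2 therefore give

$$V(P_k)\ge k/10-\Delta-\log k.$$

Now apply Lemma 3.3, with $y$ a minimizer of $\psi_k$ over $\Omega$. Since $k\ge2^{14}$,

$$2\,\mathbb E\psi_k(Y)\le(-0.02+0.008+0.0065)k+8\log(2k)\le-2.$$

Lemma 2.3 gives $V(P_k)\le k/20+\Delta+1/2$. The two bounds imply $k/20\le k/1000+\log k+1/2$, which is false. ∎

**Proof of Theorem 3.1:** Every stage has $r>\epsilon R$, so the errors have norm at most $r/200$, both before and after scaling.

Assume that $x_*\in\Omega$ and that the stage succeeds. Strong monotonicity and (1) give $q(x_*)\le2r\cdot r/200$. The returned point $\hat x$ has $q(\hat x)\ge-\Gamma_j\ge-r^2/5$. Since $q-\|\cdot\|^2$ is convex and $\hat x$ minimizes $q$ over $\Omega$,

$$\|\hat x-x_*\|^2\le q(x_*)-q(\hat x)\le r^2/4.$$

Thus the inequality $\|c-x_*\|\le r$ is maintained.

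By Proposition 3.4, $k$ never exceeds $k_*$. A stage uses at most $k+2$ evaluations, so the failed stages use $\mathcal O(k_*)$ in total. There are $\lceil\log_2\epsilon^{-1}\rceil$ successful stages. Finally, $D_{3k}(F)\le D(F)$ allows us to take $k_*=\mathcal O(1+D(F))$. ∎

### 3.3 Two Further Upper Bounds

In this subsection, evaluations are exact. Our first result removes the assumption of strong monotonicity, with accuracy measured by the usual dual gap.

**Corollary 3.5** *Let $M$ be a monotone $C^1$ map on $\mathbb R^n$, let $c\in\mathcal X\subseteq B(c,R)$, and let $\epsilon>0$. A point $\hat x\in\mathcal X$ with $\sup_{x\in\mathcal X}\langle M(x),\hat x-x\rangle\le\epsilon$ can be found with*

$$\mathcal O\Big(1+\sup_{x\in\mathbb R^n}\log\det\big(I+\epsilon^{-1}R^2M'(x)\big)\Big)$$

*evaluations of $M$.*

**Proof:** Run Algorithm AIE on $F(x)=x-c+\epsilon^{-1}R^2M(x)$ until its first successful stage. Proposition 3.4 gives the stated count.

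By the minimax theorem, there are convex weights $w_i$ such that, in the original variables, $\sum_iw_i\langle F(x_i),x_i-x\rangle\le R^2/5$ for all $x\in\mathcal X$. Let $\hat x=\sum_iw_ix_i$. Since $\langle x_i-c,x-x_i\rangle\le R^2/4$, monotonicity gives

$$\langle M(x),\hat x-x\rangle\le\sum_iw_i\langle M(x_i),x_i-x\rangle\le\epsilon/5+\epsilon/4.\qquad∎$$

For a nonincreasing sequence $a=(a_1,a_2,\ldots)$ of nonnegative numbers, define

$$\mathcal F(a):=\{F\in\mathcal F:s_j(F'(x)-I)\le a_j\text{ for all }x\text{ and }j\},\qquad K(a):=\min_{j\ge1}j(1+a_j).$$

**Theorem 3.6** *Given $a$, an $\epsilon$-solution for any $F\in\mathcal F(a)$ can be found deterministically with $\mathcal O\big(K(a)\log^2(2+a_1)\log(2/\epsilon)\big)$ evaluations.*

**Proof:** Let $j$ attain $K(a)$, and put $\lambda=12000a_j$. We use the proximal point method. Given $c$ and $r\ge\|c-x_*\|$, let $p$ solve (1) for the map

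$$F_c(x)=\frac{F(x)+\lambda(x-c)}{1+\lambda},$$

which belongs to $\mathcal F$. Adding the variational inequalities for $p$ and $x_*$ gives $\|p-x_*\|\le\lambda r/(1+\lambda)$. In particular, $\|p-c\|\le2r$.

Use Algorithm AIE to approximate $p$ within $r/(2+2\lambda)$. The result is within $(1-1/(2+2\lambda))r$ of $x_*$. Hence $\mathcal O((1+a_j)\log(2/\epsilon))$ such steps suffice.

Compression does not increase singular values, and Weyl's inequality states that $|\det(I+B)|\le\prod_i(1+s_i(B))$. Therefore

$$D_{3k}(F_c)\le j\log(1+a_1)+k/4000.$$

Theorem 3.1 applies with $k_*=\mathcal O(j\log(2+a_1))$, so each step costs $\mathcal O(j\log^2(2+a_1))$ evaluations. ∎

## 4 Lower Bounds

Throughout this section, $\mathcal X$ is the whole space, $c=0$, $R=\|x_*\|$, and evaluations are exact. Subsection 4.1 recalls the resisting oracle of [11]. Subsections 4.2 and 4.3 treat Theorems 3.6 and 3.1, respectively.

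### 4.1 The Resisting Oracle

Let the variables form $\ell\in\{1,2\}$ blocks. Given index sets $\emptyset=I_0\subseteq I_1\subseteq\cdots\subseteq I_T\subseteq\{1,\ldots,N\}$, let $\mathcal V_t\subseteq(\mathbb R^N)^\ell$ consist of the vectors whose blocks are all supported in $I_t$.

**Lemma 4.1** *Suppose that $G:(\mathbb R^N)^\ell\to(\mathbb R^N)^\ell$ satisfies $G(\mathcal V_t)\subseteq\mathcal V_{t+1}$ for $t<T$, and let $d\ge N+T+1$. For every deterministic algorithm making $T$ evaluations in $(\mathbb R^d)^\ell$, there is a block diagonal $Q$ with orthonormal columns which has the following property. On the map*

$$F(z)=z+QG(Q^Tz),$$

*the queries $z_0,\ldots,z_{T-1}$ and the output $z_T$ satisfy $Q^Tz_t\in\mathcal V_t$.*

**Proof:** When $z_t$ is produced, choose in each block the columns indexed by $I_{t+1}\setminus I_t$, or all remaining columns if $t=T$. Take them orthogonal to the earlier columns and to the corresponding blocks of $z_0,\ldots,z_t$. Then $Q^Tz_t\in\mathcal V_t$, and for $t<T$ the value $F(z_t)$ depends only on the columns already chosen. ∎

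If $z_*+G(z_*)=0$, then $x_*=Qz_*$ is a zero of $F$. The error of the algorithm is then at least the distance from $z_*$ to $\mathcal V_T$.

### 4.2 Saddle Maps with Small Nuclear Norm

The following theorem shows that a pointwise bound on the nuclear norm is worth little more than a bound on the operator norm.

**Theorem 4.2** *Let $\kappa>0$, $T\ge1$ and $d\ge5T+1$. For every deterministic algorithm making $T$ evaluations, there is a smooth saddle map $F\in\mathcal F$ on $\mathbb R^d\times\mathbb R^d$ such that:*

*(a) $F'(z)-I$ has rank at most $8T$ and nuclear norm at most $\kappa$ for every $z$;*

*(b) the error of the algorithm is at least $2^{-1/2}\exp\big(-44T\log(T+2)/\kappa\big)R$.*

We will run the algorithm on a linear instance, and afterwards change the instance everywhere except at the points which matter. The tool is an interpolation lemma in the spirit of the Lipschitz extension theorems with logarithmic loss [6, 8]. Its proof uses Snell's envelope from optimal stopping [15] and the smoothness of $\ell_q$ norms which underlies Nemirovski's inequality [3].

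**Lemma 4.3** *Let $N\ge3$. For any set of at most $N$ points $p_i$ in a Euclidean space, there is a convex $C^\infty$ function $\phi$ with bounded gradient such that*

$$\nabla\phi(p_i)=p_i\ \text{ for all }i,\qquad\operatorname{tr}\nabla^2\phi(x)\le4e\log N\ \text{ for all }x.$$

**Proof:** For a single point, take $\phi$ linear. Otherwise, define

$$\ell_i(x)=\langle p_i,x\rangle-\tfrac12\|p_i\|^2,\qquad\phi_0=\max_i\ell_i,\qquad\rho=\tfrac14\min_{i\ne l}\|p_i-p_l\|.$$

Let $q=2\log N>2$ and $\gamma=2e(q-1)$. Let $\mathcal P_t$ be the heat semigroup generated by the Laplacian.

Fix $i$ and $y\in B(p_i,\rho)$. For $l\ne i$, write $p_l-p_i=d_lu_l$ with $\|u_l\|=1$ and $d_l>0$. Then

$$\ell_l(x)-\ell_i(x)\le d_l\langle u_l,x-y\rangle-d_l^2/4\le\langle u_l,x-y\rangle^2.$$

Consequently $\phi_0\le U_y$, where

$$U_y(x):=\ell_i(x)+\Big(\sum_{l\ne i}|\langle u_l,x-y\rangle|^q\Big)^{2/q}.$$

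If a positive constant is added inside the parentheses, this function becomes $C^2$. By the concavity of $s\mapsto s^{2/q}$ and Hölder's inequality, its Laplacian is then at most $2(q-1)N^{2/q}=\gamma$. Letting the constant tend to zero gives $\mathcal P_tU_y-\gamma t\le U_y$.

For $t>0$, define recursively

$$\phi_{m+1}=\max\{\phi_0,\ \mathcal P_t\phi_m-\gamma t\}.$$

By induction, these functions increase with $m$, are convex, have Lipschitz constant at most $\max_i\|p_i\|$, and lie below every $U_y$. Their limit $\phi^t$ satisfies $\mathcal P_t\phi^t\le\phi^t+\gamma t$. It also equals $\ell_i$ on $B(p_i,\rho)$, because $\ell_i\le\phi^t\le U_y$ and $U_y(y)=\ell_i(y)$.

Let $\phi$ be the convolution of $\phi^t$ with a fixed smooth probability density supported in $B(0,\rho/2)$. Then $\phi$ is convex, $\nabla\phi(p_i)=p_i$, and $\mathcal P_t\phi\le\phi+\gamma t$. Its derivatives of orders one to four are bounded uniformly in $x$ and $t$. Hence $(\mathcal P_t\phi-\phi)/t-\operatorname{tr}\nabla^2\phi$ tends to zero uniformly as $t\to0$. Since $\gamma<4e\log N$, any sufficiently small $t$ gives the result. ∎

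**Proof of Theorem 4.2:** *The linear instance.* We use a shift, as is customary in lower bounds for linear problems. Let $N=4T$ and $\beta=\kappa/(44\log(T+2))$. Define $C\in\mathbb R^{N\times N}$ by $Ce_i=e_{i+1}$ for $i<N$ and $Ce_N=-e_1$. Put

$$U=\frac12\begin{pmatrix}C+C^T&C-C^T\\C-C^T&C+C^T\end{pmatrix},\qquad\Sigma=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad G_0(z)=\beta(I-U)z-(e_1,e_1).$$

The matrix $U$ acts as $C$ on the vectors $(v,v)$ and as $C^T$ on the vectors $(v,-v)$. Hence it is orthogonal and does not have the eigenvalue one. Also, $\Sigma U\Sigma=U^T$.

The map $G_0$ satisfies the hypothesis of Lemma 4.1 with $I_t=\{i:i\le t\text{ or }i>N-t\}$. Let $Q$ and $z_0,\ldots,z_T$ be given by that lemma.

The solution of $z+G_0(z)=0$ is $z_*=(v,v)$, where $v_i$ is proportional to $\theta^i$ and $\theta=\beta/(1+\beta)$. Therefore

$$\frac{\operatorname{dist}(z_*,\mathcal V_T)^2}{\|z_*\|^2}=\theta^{2T}\,\frac{1-\theta^{4T}}{1-\theta^{8T}}\ge\frac12e^{-2T/\beta}.\tag{6}$$

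*The nonlinear instance.* The Cayley transform $H=(I+U)(I-U)^{-1}$ is skew-symmetric, with $\Sigma H\Sigma=H^T$ and $I+H=2(I-U)^{-1}$. Thus $G_0(z)=2\beta(I+H)^{-1}(z-b)$ for some vector $b$.

Consider the $T+1$ points $Q^Tz_0,\ldots,Q^Tz_{T-1},z_*$, and the values of $G_0/(2\beta)$ at these points. Apply Lemma 4.3 separately to the two blocks of these values, and add the two resulting functions. This gives a convex function $\phi$ whose gradient fixes each of the values. Its Hessian $S$ commutes with $\Sigma$ and has trace at most $8e\log(T+2)$.

The map $u\mapsto u+H\nabla\phi(u)$ is proper, because $\nabla\phi$ is bounded. Its Jacobian $I+HS$ is invertible, because $S^{1/2}HS^{1/2}$ is skew-symmetric. By Hadamard's global inverse theorem, the map is a diffeomorphism. We may therefore define

$$G(z):=2\beta\nabla\phi(u),\qquad\text{where }u+H\nabla\phi(u)=z-b.$$

At each of the $T+1$ chosen points, $u=G_0(z)/(2\beta)$ solves this equation, and so $G=G_0$ there. Moreover,

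$$G'=2\beta\,S(I+HS)^{-1}=2\beta\,S^{1/2}\big(I+S^{1/2}HS^{1/2}\big)^{-1}S^{1/2}.$$

The middle factor has operator norm at most one and a positive semidefinite symmetric part. Hence $G$ is monotone, and the nuclear norm of $G'$ is at most $2\beta\operatorname{tr}S\le\kappa$. Finally, $\Sigma G'\Sigma=(G')^T$. So $\Sigma G$ is a gradient, and $G$ is a saddle map.

The map $F(z)=z+QG(Q^Tz)$ satisfies (a). It has the same zero as the linear instance and gives the same answers to the algorithm. Statement (b) now follows from (6). ∎

**Corollary 4.4** *Suppose that $K:=K(a)$ exceeds a sufficiently large absolute constant, and that $n\ge K$ is even. Every deterministic algorithm which finds a $1/2$-solution for all saddle maps in $\mathcal F(a)$ on $\mathbb R^{n/2}\times\mathbb R^{n/2}$ needs $\Omega(K/\log K)$ evaluations.*

**Proof:** Apply Theorem 4.2 with $\kappa=K/2$ and $T=\lfloor K/(300\log K)\rfloor$. The error is at least $2^{-1/2}e^{-88/300}R>R/2$.

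For $j\le K/2$, we have $s_j(F'-I)\le K/(2j)\le K/j-1\le a_j$. For larger $j$, we have $j>8T$, and the singular value is zero. Hence $F\in\mathcal F(a)$. ∎

Since $K(a)\le1+a_1$, this bound and Theorem 3.6 with $\epsilon=1/2$ differ by a factor $\mathcal O(\log^3(2+a_1))$.

### 4.3 Optimality of the Determinant Bound

For the class defined by the determinant, no logarithmic factor needs to be lost.

**Theorem 4.5** *There is an absolute constant $C_0$ with the following property. Let $D\ge C_0$, $\epsilon\le1/100$ and $n\ge C_0D\log\epsilon^{-1}$. Every deterministic algorithm which finds an $\epsilon$-solution for all gradient maps $F\in\mathcal F$ with $D(F)\le D$ needs $\Omega(D\log\epsilon^{-1})$ evaluations.*

We first construct a smoothed maximum of $k$ coordinates, as in [5]. Here the amount of smoothing in each coordinate depends on the level of the maximum.

**Lemma 4.6** *For each $k\ge1$, there is a convex $C^2$ function $\tau$ on $\mathbb R^k$ such that:*

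*(a) $\tau(0)\le1$, $\tau(-3\cdot\mathbf 1)\le-1$ and $\|\nabla\tau\|\le4/3$;*

*(b) if $0\le j<k$ and $x_i=0$ for all $i>j$, then $\tau(x)>0$ and $\partial_i\tau(x)=0$ for all $i>j+1$;*

*(c) $\operatorname{tr}\big[(k\nabla^2\tau)^{1/3}\big]=\mathcal O\big(k(1+|\tau|)^{-1/3}\big)$.*

**Proof:** Define $b$ on $(-\infty,0)$ by $b=0$ on $(-\infty,-1]$ and $b'(z)=\tan^2(\pi(1+z)/2)$ on $[-1,0)$. Then $b$ is convex and $C^2$, and it tends to infinity at $0$. Moreover,

$$b''\le\pi(1+b')^{3/2},\qquad0\le b\le b-zb'\le b'.$$

Let $c_i=1-i/k$ and $w_i(t)=\frac14\sqrt{(t-c_i)^2+k^{-2}}$. For $t>\max_i(x_i+c_i)$, put

$$L(x,t)=t+\frac1k\sum_{i=1}^kw_i(t)\,b(z_i),\qquad z_i=\frac{x_i+c_i-t}{w_i(t)},$$

and let $\tau(x)=\min_tL(x,t)$. The perspective $w\,b(s/w)$ is jointly convex and nondecreasing in $w$, and each $w_i$ is convex. So $L$ and $\tau$ are convex.

The minimum over $t$ is attained. Write $p_i=b'(z_i)$ and $\theta_i=b(z_i)-z_ib'(z_i)$. At a minimizer, $\sum_i(p_i-w_i'\theta_i)=k$. Since $|w_i'|\le1/4$, this implies

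$$0<\sum_ip_i\le4k/3.$$

Some $\theta_i$ is therefore positive, and $L_{tt}\ge k^{-1}\sum_i\theta_iw_i''>0$. By the implicit function theorem, $\tau$ is $C^2$, with

$$\nabla\tau=p/k,\qquad k\nabla^2\tau\preceq\operatorname{diag}\big(b''(z_i)/w_i\big).$$

For (a), observe that all $z_i\le-1$ at $(x,t)=(0,1)$ and at $(x,t)=(-3\cdot\mathbf 1,-1)$.

In (b), the minimizer satisfies $\tau\ge t>c_{j+1}\ge0$. For $i>j+1$ we then have $t-c_i>1/k$, so that $z_i\le-1$ and $p_i=0$.

For (c), the Cauchy-Schwarz inequality gives

$$\sum_i\big(b''(z_i)/w_i\big)^{1/3}\le\pi^{1/3}\Big(\sum_i(1+p_i)\Big)^{1/2}\Big(\sum_iw_i^{-2/3}\Big)^{1/2}.$$

The $c_i$ are equally spaced in $[0,1)$, so $\sum_iw_i^{-2/3}=\mathcal O(k(1+|t|)^{-2/3})$. Finally, $|\tau-t|\le\frac43\max_iw_i$ shows that $1+|\tau|=\mathcal O(1+|t|)$. ∎

We now join copies of $\tau$ at different scales. A common scale variable $r$ will ensure that, at any point, the contributions of the copies to the log-determinant decay geometrically away from one scale.

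**Proof of Theorem 4.5:** *The instance.* Let $h$ be the convex $C^2$ function which vanishes for $s\le0$, equals $s^3-s^4/2$ on $[0,1]$, and equals $s-1/2$ for $s\ge1$. Put $\vartheta(s)=sh'(s)-h(s)$. Then $h'$ and $\vartheta$ take values in $[0,1]$, and

$$h''\le8\min\{\vartheta,h'\}^{1/3}.\tag{7}$$

For $x\in\mathbb R^k$ and $u>0$, define

$$\Psi(x,u)=(1+u)\Big(3\sum_{i=1}^kh(y_i)+100k\,h(\zeta)\Big),$$

where

$$y_i=\frac{12h(u-1)-x_i-3}{1+u},\qquad\zeta=\frac{6(\tau(x)+1)}{1+u}-1.$$

Each term is a perspective of the nondecreasing convex function $h$, with a convex numerator. Thus $\Psi$ is convex and nonnegative. By Lemma 4.6(a), $\Psi(-3\cdot\mathbf 1,u)=0$ for $u\le1$.

Let $m=\lfloor\log_{10}\epsilon^{-1}\rfloor-1\ge1$ and $\rho_l=10^{-l}$. For $x=(x^0,\ldots,x^m)\in(\mathbb R^k)^{m+1}$, put

$$\phi(x)=\min_{r>0}\Big\{k\Big(\frac{r^2}2-\rho_m^2\log r\Big)+\sum_{l=0}^m\rho_l^2\,\Psi\Big(\frac{x^l}{\rho_l},\frac r{\rho_l}\Big)\Big\}.$$

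The expression in braces has a positive second derivative in $r$, and it tends to infinity at both ends of $(0,\infty)$. So $\phi$ is convex and $C^2$.

Taking $r=\rho_m$ shows that $\phi$ is minimized at the point $z_*$ with blocks $-3\rho_l\mathbf 1$. Let $G=\nabla\phi-z_*$. Then $x+G(x)$ is a gradient map in $\mathcal F$ which vanishes at $z_*$.

*The scale variable.* Fix $x$, let $r$ be the minimizer, and put $u_l=r/\rho_l$. For block $l$, write $\alpha_l=h'(\zeta)$ and $\bar\vartheta_l=k^{-1}\sum_i\vartheta(y_i)$. Differentiation gives

$$\Psi_u/k\le36h'(u_l-1)-3\bar\vartheta_l-100\alpha_l.$$

Stationarity in $r$ therefore implies

$$\sum_l\rho_l(3\bar\vartheta_l+100\alpha_l)\le r+36\sum_{\rho_l<r}\rho_l\le41r.$$

In particular,

$$3\bar\vartheta_l+100\alpha_l\le41u_l\quad\text{for every }l.\tag{8}$$

*The chain property.* Order the coordinates block by block. Suppose that $x$ vanishes after coordinate $j$, and that coordinate $j+1$ belongs to block $l$. In this block, $\tau>0$ by Lemma 4.6(b). If $u_l\le2$, then $\zeta\ge1$ and $\alpha_l=1$, contradicting (8). Hence $u_l>2$. In every later block, $u>20$ and $\tau\le1$, so $\alpha=0$ there.

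The $i$th component of $G$ in a block of scale $\rho$ equals

$$\rho\big(3-3h'(y_i)+600k\alpha\,\partial_i\tau\big).$$

If $x_i=0$ and $u\ge2$, then $y_i\ge1$ and $h'(y_i)=1$. By Lemma 4.6(b), every component of $G(x)$ after coordinate $j+1$ therefore vanishes. So Lemma 4.1 applies with $\ell=1$ and $I_t=\{1,\ldots,t\}$.

*The determinant.* The Hessian $\nabla^2\phi$ is bounded above by the block diagonal matrix with blocks

$$\Psi_{xx}=\frac{3\operatorname{diag}(h''(y_i))+3600k\,h''(\zeta)\nabla\tau\nabla\tau^T}{1+u_l}+600\alpha_l\,k\nabla^2\tau=:A_l+B_l.$$

Let $\eta_l=\min\{u_l,u_l^{-1}\}^{1/3}$. By (7), (8) and Jensen's inequality, $\operatorname{tr}A_l=\mathcal O(k\eta_l)$.

If $\alpha_l>0$, then $1+\tau>(1+u_l)/6$. Thus (8) and Lemma 4.6(c) give $\operatorname{tr}B_l^{1/3}=\mathcal O(k\eta_l)$.

For positive semidefinite $A$ and $B$,

$$\log\det(I+A+B)\le\operatorname{tr}A+\log\det(I+B)\le\operatorname{tr}A+3\operatorname{tr}B^{1/3}.$$

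Since $u_l=10^lr$, we have $\sum_l\eta_l=\mathcal O(1)$. It follows that $\log\det(I+\nabla^2\phi)\le C_1k$ for an absolute constant $C_1\ge1$.

*Conclusion.* Take $k=\lfloor D/C_1\rfloor$ and $T=mk$, so that $T=\Omega(D\log\epsilon^{-1})$. If $C_0$ is large enough, Lemma 4.1 applies in dimension $n$. It produces a gradient map $F\in\mathcal F$ with $D(F)\le D$.

Vectors in $\mathcal V_T$ vanish on the last block. Hence the error after $T$ evaluations is at least $3\rho_m\sqrt k$. On the other hand, $R=\|z_*\|<4\sqrt k$ and $\epsilon\le\rho_m/10$. The error therefore exceeds $\epsilon R$. ∎

## 5 Concluding Remarks

Theorems 3.1 and 4.5 show that $\Theta(D\log\epsilon^{-1})$ is the deterministic evaluation complexity of (1) under a pointwise determinant bound, for large $n$, $D$ and $\epsilon^{-1}$. The CG estimates for linear systems depend on conjugacy relations. Our upper bound uses only monotonicity, which is why it survives nonlinearity, constraints and errors in the values of $F$. Corollary 3.5 also dispenses with the counterpart of the assumption $A\succeq I$.

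Several limitations should be noted. We count evaluations only: each step solves a convex program, the constants are large, and we give no bound on bit complexity. A polylogarithmic gap remains for general sequences $a$, and the lower bound for such sequences concerns constant accuracy. Finally, both lower bounds are for deterministic algorithms. The instance in Theorem 4.2 is fitted to one list of queries, and we do not know whether randomization can improve on it by a polynomial factor.

## References

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48:499–523, 1986.

[2] N. Doikov, S.U. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.

[3] L. Dümbgen, S.A. van de Geer, M.C. Veraar, and J.A. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117:138–160, 2010.

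[4] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[5] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

[6] W.B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

[7] S. Karlin, F. Proschan, and R.E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics*, 11:1023–1033, 1961.

[8] J.R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160:59–95, 2005.

[9] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[10] R.D.C. Monteiro, J.W. O'Neal, and A. Nemirovski. A new conjugate gradient algorithm incorporating adaptive ellipsoid preconditioning. Technical report, Georgia Institute of Technology, 2004.

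[11] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15:229–251, 2004.

[13] A. Nemirovski, S. Onn, and U.G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.

[14] M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

[15] J.L. Snell. Applications of martingale system theorems. *Transactions of the American Mathematical Society*, 73:293–312, 1952.

[16] C.M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

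[17] S.P. Tarasov, L.G. Khachiyan, and I.I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37:226–230, 1988.

[18] M.J. Wainwright and M.I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1:1–305, 2008.
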